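\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\es}{\varepsilon_{*}}
\newcommand{\ep}{\varepsilon_{\mathrm{par}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE \bf Lower Bounds for Ellipsoidal Approximation\\ of $p$-Sums of Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately any ellipsoid can enclose the $p$-sum of $n$ centered ellipsoids in $\R^d$, for finite $p\geq 1$, $p\neq 2$. The answer depends on the spread $s$ of the summands, a linear invariant that vanishes only when they are homothetic. We prove that every outer ellipsoid has relative error at least a constant times $s$ as long as $n$ is below a threshold. The threshold has order $d$ for $p<2$ and $d\max\{1,ds\}^{p/2-1}$ for $p>2$, and it is sharp up to constant factors. For Minkowski sums with $n<d/2$, the error of the best ellipsoid in the standard parametric family is within an absolute constant factor of the least possible error. This fails for $n=d+1$. Zero error with non-homothetic summands requires $p$ to be an even integer. For such $p$, we show that the least possible number of summands is exactly $p/2+1$ in the plane, and at least of order $d^{\lfloor p/4\rfloor}$ in $\R^d$. Our constructions attain this order for $p\leq 10$, and use $O(d^{3p/8})$ summands for each fixed even $p\geq4$. Line segments, in contrast, require at least order $d^{p/2}$.
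\end{abstract}

\section{Introduction}
Ellipsoidal methods for estimation and reachability replace a sum of ellipsoids by one ellipsoid that contains it. Halder \cite{Halder} extended this step from the Minkowski sum to the $p$-sum of Firey \cite{Firey}. His outer ellipsoids have shape matrices that are positive combinations of the given ones. He observed that for $p\neq2$ the $p$-sum is usually not an ellipsoid, and for $p=1$ he bounded the Hausdorff error from above. This paper asks how much of the error is unavoidable, whichever ellipsoid is used and however it is computed.

For $p=1$, the parametric family in \cite{Halder} is classical \cite{DWP}, and minimizing volume over it is equivalent to the usual semidefinite relaxation \cite{KS}. Volume bounds for the sum appear in \cite{CS}. By Nesterov's $\pi/2$ theorem \cite{BTN}, every centered outer ellipsoid contains a member of the family after dilation by $\sqrt{\pi/2}$. This guarantee does not improve when the least possible error is small.

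Lower bounds are known when the summands are line segments, because the question then concerns Euclidean subspaces of $\ell_p^n$. A fixed small error takes order $d^{\max\{1,p/2\}}$ segments \cite{BDGJN,FLM}. Zero error requires $p=2m$ to be even and $n\geq\binom{d+m-1}{m}$ \cite{Rez92,LV}. The exact problem for weighted orthogonal projections is studied in \cite{BE}. For $p=4$, an exact solution is a quadratic map between spheres, and the results of Wood \cite{Wood} and Yiu \cite{Yiu} show that the necessary number of summands has order $d$.

Two difficulties arise for general summands. First, any number of homothetic ellipsoids sum to an ellipsoid. A lower bound must exclude these solutions and still apply arbitrarily close to them. Second, positivity is essential: any $m+2$ quadratic forms in a pencil have linearly dependent $m$th powers, in every dimension. Wronskian arguments give a lower bound of order $\sqrt m$ on the number of terms \cite{NS}; see \cite{Rez19} for binary forms over $\mathbb{C}$.

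We make three contributions. (i) We bound the error of every outer ellipsoid from below (Section III), and show that the range of $n$ in the main bound has the right order (Section IV). (ii) We bound the number of non-homothetic summands needed for zero error, and find it exactly in the plane (Section V). (iii) We determine, within a factor of about two, up to how many summands the parametric family for Minkowski sums is optimal up to a constant (Section VI).

\section{Preliminaries}
Throughout, $d\geq2$, $1\leq p<\infty$, and $r:=p/2$. The Euclidean norm is $|\cdot|$. The positive constants $c,C$ may change from line to line. They depend only on $p$ and, where it appears, on the integer $k$.

\subsubsection{Approximation Error}
For $Q\succeq0$, let $\cE(Q)$ be the centered, possibly degenerate, ellipsoid with support function $\sqrt{y^\top Qy}$. Fix nonzero $Q_1,\ldots,Q_n\succeq0$ with $\sum_iQ_i\succ0$, and write $q_i(y):=y^\top Q_iy$. The $p$-sum $\cK$ of the ellipsoids $\cE(Q_i)$ has support function
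\[
h(y)=\Big(\sum_{i=1}^n q_i(y)^r\Big)^{1/p}.
\]
The \emph{error} of an ellipsoid $\cE\supseteq\cK$ is the least $\varepsilon$ with $\cE\subseteq(1+\varepsilon)\cK$. The Euclidean Hausdorff distance between $\cE$ and $\cK$ is at least $\varepsilon$ times the inradius of $\cK$.

Let $\es$ be the least error of any outer ellipsoid. Since $\cK$ is symmetric, a centered ellipsoid attains it. In coordinates that make this ellipsoid the unit ball,
\begin{equation}\label{normal}
(1+\es)^{-1}\leq h(y)\leq1\quad\text{for }|y|=1.
\end{equation}

\subsubsection{Spread}
The share of the $i$th summand in direction $y\neq0$ is $\pi_i(y):=q_i(y)^r/h(y)^p$. The shares sum to one.

\begin{definition}
The \emph{spread} of the summands is
\[
s:=\max_{y,y'\neq0}\ \sum_{i=1}^n\Big(\sqrt{\pi_i(y)}-\sqrt{\pi_i(y')}\Big)^2\in[0,2].
\]
\end{definition}

Both $\es$ and $s$ are invariant under invertible linear maps. We have $s=0$ if and only if all the $Q_i$ are proportional. For $p>2$, a small spread guarantees a small error.

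\begin{proposition}\label{upper}
If $p>2$ and $s\leq1/2$, then some nonnegative combination of the $Q_i$ defines an outer ellipsoid with error at most $s$.
\end{proposition}
\begin{proof}
Fix $y_0$ with $h(y_0)=1$, and let $W:=\sum_iq_i(y_0)^{r-1}Q_i$ and $\nu:=1/r$. Then
\[
y^\top Wy/h(y)^2=\sum_i\pi_i(y_0)^{1-\nu}\pi_i(y)^\nu.
\]
For $a,b\geq0$, the quantity $(1-\nu)a+\nu b-a^{1-\nu}b^\nu$ is nonnegative. Its sum with the same quantity for $1-\nu$ is at most $(\sqrt a-\sqrt b)^2$. Hence the ratio above lies in $[1-s,1]$. So $\cE(W/(1-s))$ contains $\cK$, with error at most $(1-s)^{-1/2}-1\leq s$.
\end{proof}

\section{Lower Bounds for Outer Ellipsoids}
We restrict $h^p$ to a great circle and examine one Fourier coefficient. The contributions of the summands can cancel only through their off-diagonal entries, and these entries are small on a random circle.

For orthonormal vectors $y,v$, define
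\begin{gather*}
\omega_i:=\frac{q_i(y)+q_i(v)}2,\qquad b_i:=y^\top Q_iv,\\
z_i:=\frac{q_i(y)-q_i(v)+2\ii b_i}{2\omega_i}.
\end{gather*}
Terms with $\omega_i=0$ are taken to be zero in what follows. We have $|z_i|\leq1$ and
\begin{equation}\label{circle}
q_i(y\cos\theta+v\sin\theta)=\omega_i\big(1+\mathrm{Re}(\bar z_ie^{2\ii\theta})\big).
\end{equation}

\begin{lemma}\label{fourier}
Let $k\geq1$ be an integer with $r\notin\{1,2,\ldots,2k-1\}$, and assume \eqref{normal}. For every orthonormal pair $y,v$,
\[
\sum_i\omega_i^r|z_i|^{2k}\leq C\es+C\sum_i\omega_i^{r-k}\Big(\frac{b_i^2}{\omega_i}\Big)^k.
\]
\end{lemma}
\begin{proof}
Put $j:=2k$. For smooth $f$, Jacobi's formula reads
\[
\int_0^\pi\! f(\cos t)\cos jt\,\dd t=\frac{1}{(2j-1)!!}\int_0^\pi\! f^{(j)}(\cos t)\sin^{2j}t\,\dd t.
\]
For $|z|<1$ it gives
\begin{equation}\label{coef}
\frac1{2\pi}\int_0^{2\pi}\big(1+\mathrm{Re}(\bar ze^{\ii t})\big)^re^{\ii jt}\,\dd t=\gamma z^j\phi(|z|),
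\end{equation}
where $\gamma:=r(r-1)\cdots(r-j+1)/(\pi(2j-1)!!)\neq0$ and
\[
\phi(x):=\int_0^\pi(1+x\cos t)^{r-j}\sin^{2j}t\,\dd t.
\]
For $x\in[0,1]$ we have $1+x\cos t\geq\frac12\sin^2t$, so the integrand is bounded. Thus $\phi$ is continuous and positive on $[0,1]$, and \eqref{coef} extends to $|z|=1$.

By \eqref{normal}, $|h^p-1|\leq p\es$ on the unit sphere. Combining \eqref{circle} and \eqref{coef}, we obtain
\[
\Big|\sum_i\omega_i^r\phi(|z_i|)z_i^j\Big|\leq C\es.
\]
It remains to use $c\leq\phi\leq C$ and the homogeneous inequality
\[
\mathrm{Re}(z^j)\geq\tfrac12|z|^j-C(\mathrm{Im}\,z)^j.
\]
On the unit circle this inequality holds near $\pm1$ because $j$ is even, and it holds elsewhere for large $C$.
\end{proof}

To average Lemma \ref{fourier}, let $F(y):=\big(q_i(y)^{r/(2k)}\big)_{i=1}^n$ and
\[
D:=\max_{|y|=|y'|=1}\|F(y)-F(y')\|_{2k}.
\]
Let $\Lambda_i,\lambda_i$ be the largest and smallest eigenvalues of $Q_i$, and put $\tau_i:=1-\sqrt{\lambda_i/\Lambda_i}\in[0,1]$.

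\begin{lemma}\label{average}
Assume the hypotheses of Lemma \ref{fourier} and $\es\leq1$. Then
\begin{equation}\label{Dbounds}
s\leq CD^2,\qquad \Lambda_i^r\tau_i^{2k}\leq CD^{2k}\ \text{ for all }i.
\end{equation}
Moreover, there is a unit vector $y$ such that, for $v$ uniform on the unit sphere of $y^\perp$,
\begin{align}
D^{2k}&\leq C\es+C\sum_i\E\,\omega_i^{r-k}(b_i^2/\omega_i)^k,\label{master}\\
\E(b_i^2/\omega_i)^\kappa&\leq C(\Lambda_i\tau_i^2/d)^\kappa\quad\text{for }\kappa\in\{k,r\}.\label{moment}
\end{align}
\end{lemma}
\begin{proof}
Take powers of vectors entrywise. On the unit sphere, $\sqrt\pi=F^k/|F^k|$ and $|F^k|^2=h^p\in[2^{-p},1]$. For two values $F,F'$ of this map, H\"older's inequality gives
\[
|F^k-F'^k|\leq k\|F+F'\|_{2k}^{k-1}\|F-F'\|_{2k}\leq CD.
\]
This proves $s\leq CD^2$. Evaluating $F$ at eigenvectors of $Q_i$ gives
\[
D\geq\Lambda_i^{r/(2k)}-\lambda_i^{r/(2k)}\geq c\Lambda_i^{r/(2k)}\tau_i,
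\]
which completes \eqref{Dbounds}.

Let $x$ be a uniform unit vector. By the triangle inequality, one of the two vectors attaining $D$, call it $y$, satisfies $\E\|F(y)-F(x)\|_{2k}\geq D/2$. Let $v$ be the normalized component of $x$ orthogonal to $y$. It has the required distribution. Both $x$ and $y$ lie on the circle \eqref{circle}, so
\begin{align*}
|F_i(y)-F_i(x)|&\leq\omega_i^{\frac r{2k}}\big((1+|z_i|)^{\frac r{2k}}-(1-|z_i|)^{\frac r{2k}}\big)\\
&\leq C\omega_i^{\frac r{2k}}|z_i|.
\end{align*}
Jensen's inequality and Lemma \ref{fourier} now give \eqref{master}.

If $q_i(y)=0$, then $b_i=0$ and \eqref{moment} is trivial. Otherwise let $w$ be the component of $Q_iy$ orthogonal to $y$. Since $Q_i^2\preceq(\Lambda_i+\lambda_i)Q_i-\Lambda_i\lambda_iI$,
\[
\frac{|w|^2}{q_i(y)}\leq\Lambda_i+\lambda_i-\frac{\Lambda_i\lambda_i}{q_i(y)}-q_i(y)\leq\Lambda_i\tau_i^2.
\]
Now \eqref{moment} follows from $b_i^2/\omega_i\leq2\langle w,v\rangle^2/q_i(y)$ and the spherical moment bound $\E|\langle w,v\rangle|^{2\kappa}\leq C(|w|^2/d)^\kappa$.
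\end{proof}

The threshold in our main bound is
\[
n_p(d,s):=\begin{cases}d,&p<2,\\ d\,\max\{1,ds\}^{p/2-1},&p>2.\end{cases}
\]

\begin{theorem}\label{main}
Let $p\in[1,\infty)\setminus\{2\}$. There is $c=c(p)>0$ such that $\es\geq cs$ whenever $n<d/2$ or $n\leq c\,n_p(d,s)$.
\end{theorem}
\begin{proof}
Since $s\leq2$, we may assume $\es\leq1$. We use the coordinates \eqref{normal}.

Suppose first that $n<d/2$. Let $y,y'$ attain the spread, and choose $v\neq0$ orthogonal to all $Q_iy$ and $Q_iy'$. Exchanging $y$ and $y'$ if necessary, we have $|\sqrt{\pi(y)}-\sqrt{\pi(v)}|^2\geq s/4$. Scale so that $h(y)=h(v)=1$.

At both points $x_\pm:=(y\pm v)/\sqrt2$, the form $q_i$ takes the value $(q_i(y)+q_i(v))/2$. So $h$ has a common value $H$ there. From $|x_+|^2+|x_-|^2=|y|^2+|v|^2$ and \eqref{normal}, we get $(1+\es)^{-1}\leq H\leq1+\es$. On the other hand,
\[
H^p-1=\sum_i\Big[\Big(\frac{q_i(y)+q_i(v)}2\Big)^r-\frac{q_i(y)^r+q_i(v)^r}2\Big].
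\]
No two terms have opposite signs. For $r\neq1$ and $a,b\geq0$,
\[
\Big|\Big(\frac{a+b}2\Big)^r-\frac{a^r+b^r}2\Big|\geq c\big(a^{r/2}-b^{r/2}\big)^2.
\]
Indeed, on the segment $a+b=2$ both sides vanish only at $a=b$, and to exactly second order. Hence $cs\leq|H^p-1|\leq C\es$.

Taking $c<1/2$ in the statement, it remains to treat $r>1$ and $n\leq c_0d^rs^{r-1}$, with $c_0$ small. Apply Lemma \ref{average} with $k=1$. By convexity, $\sum_i\omega_i^r\leq1$. By \eqref{moment} and \eqref{Dbounds}, $\E(b_i^2/\omega_i)^r\leq CD^2/d^r$. H\"older's inequality in \eqref{master} therefore yields
\[
D^2\leq C\es+C(nD^2)^{1/r}/d.
\]
Since $s\leq CD^2$, the last term is at most $Cc_0^{1/r}D^2$. For small $c_0$ it is at most $D^2/2$, and so $s\leq C\es$.
\end{proof}

\begin{remark}
For $p>2$ and $s\leq1/2$, Proposition \ref{upper} gives $cs\leq\es\leq s$ in the range of Theorem \ref{main}. In that range, leaving the cone of the $Q_i$ can reduce the error only by a factor depending on $p$.
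\end{remark}

Higher Fourier coefficients give a weaker bound that allows more summands, however small the spread.

\begin{theorem}\label{higher}
Let $k$ be an integer with $1\leq k\leq p/2$. If $p$ is an even integer, assume also $k\leq p/4$. There is $c=c(p,k)>0$ such that $\es\geq cs^k$ whenever $n\leq c\,d^k$.
\end{theorem}
\begin{proof}
Again assume $\es\leq1$ and \eqref{normal}. Lemma \ref{average} applies. Since $\omega_i\leq\Lambda_i$ and $r\geq k$, each term of the sum in \eqref{master} is at most $C\Lambda_i^r\tau_i^{2k}/d^k\leq CD^{2k}/d^k$. Thus
\[
D^{2k}\leq C\es+C(n/d^k)D^{2k}.
\]
If $n/d^k$ is small, then $s^k\leq CD^{2k}\leq C\es$.
\end{proof}

\section{Optimality of the Threshold}
We show that random summands violate the conclusion of Theorem \ref{main} above the threshold. We use the following form of an argument of Schechtman \cite{Sch}.

\begin{lemma}\label{gauss}
Let $G$ be an $N\times d$ matrix of independent standard Gaussians, and let $f:\R^N\to\R$ be $L$-Lipschitz. Then
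\[
\E\sup_{|y|=1}|f(Gy)-\E f(Gy)|\leq CL\sqrt d.
\]
\end{lemma}
\begin{proof}
For unit $y,y'$, the vectors $u:=G(y+y')/2$ and $w:=G(y-y')/2$ are independent. Given $u$, the increment $f(u+w)-f(u-w)$ is an odd $2L$-Lipschitz function of $w$. By Gaussian concentration it is subgaussian with parameter $CL|y-y'|$. Dudley's entropy bound, together with concentration at one point, gives the claim \cite{Ver}.
\end{proof}

\begin{theorem}\label{sharp}
Let $p\in[1,\infty)\setminus\{2\}$. There is $c=c(p)>0$, and for each $\theta>0$ there is $M=M(p,\theta)$, with the following property. For all $d\geq2$, $\sigma\in(0,1]$ and $n\geq Mn_p(d,\sigma)$, there are $n$ positive definite summands with
\[
s\geq c\sigma\qquad\text{and}\qquad\es\leq\theta\sigma.
\]
\end{theorem}
\begin{proof}
Put $\rho:=\lceil1/\sigma\rceil$ and $\bar p:=\max\{p,2\}$. The hypothesis gives
\begin{equation}\label{nlarge}
d/n\leq1/M,\qquad \rho^{1-\bar p/2}d^{\bar p/2}/n\leq1/M.
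\end{equation}
Below, $y$ is a unit vector, and $o(1)$ tends to zero as $M\to\infty$, uniformly in $y,d,\sigma,n$.

Let $G$ stack $n$ independent $\rho\times d$ Gaussian matrices $G_i$. Set $q_i(y):=|G_iy|^2/\rho$ and $\zeta_i:=|G_iy|-\sqrt\rho$. Each moment of $\zeta_i$ is bounded uniformly in $\rho$. We have
\begin{equation}\label{taylor}
q_i^r=1+r(q_i-1)+\Psi(\zeta_i)/\rho,
\end{equation}
where, for $x\geq-\sqrt\rho$,
\[
\Psi(x):=\rho\big[(1+x/\sqrt\rho)^p-r(1+x/\sqrt\rho)^2+r-1\big].
\]
Here $\Psi(0)=0$ and $|\Psi'(x)|\leq C(|x|+\rho^{1-\bar p/2}|x|^{\bar p-1})$.

Let $T:=M^{1/(4\bar p)}$. Let $\hat\zeta_i$ be $\zeta_i$ clipped to $[-T,T]$, and put $w_i:=\max\{|\zeta_i|-T/2,0\}$. Then
\[
|\Psi(\zeta_i)-\Psi(\hat\zeta_i)|\leq C\big(w_i^2+\rho^{1-\bar p/2}w_i^{\bar p}\big),
\]
and $\E w_i^2+\E w_i^{\bar p}\leq C/T$.

As a function of $Gy$, the sum $\sum_i\Psi(\hat\zeta_i)$ is $CT^{\bar p-1}\sqrt n$-Lipschitz. The functions $\|w\|_2$, $\|w\|_{\bar p}$ and $|Gy|$ are $1$-Lipschitz. Apply Lemma \ref{gauss} and Markov's inequality to these four functions, and use \eqref{nlarge}. Write $a:=\E\Psi(\zeta_1)$ and $\bar q:=\frac1n\sum_iq_i$. With probability at least $3/4$, for all $y$,
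\begin{gather*}
\Big|\frac1n\sum_i\Psi(\zeta_i)-a\Big|\leq C\Big(\frac{T^{\bar p-1}}{\sqrt M}+\frac1T+\frac1M\Big)=o(1),\\
\bar q(y)=1+o(1)/\sqrt\rho.
\end{gather*}
The second estimate gives $\bar q^r=1+r(\bar q-1)+o(1)/\rho$. Since $|a|\leq C$, averaging \eqref{taylor} yields
\begin{equation}\label{near}
h(y)^p/n=\bar q(y)^r\big(1+a/\rho+o(1)/\rho\big).
\end{equation}
Also $1+a/\rho=\E q_1^r\in[c,C]$. As $\sqrt{\bar q}$ is the support function of an ellipsoid, we conclude that $\es=o(1)\sigma$.

For the spread, let $u_i:=q_i(e_1)^{r/2}$ and $u_i':=q_i(e_2)^{r/2}$. These variables are independent. The law of $\sqrt\rho(u_i-u_i')$ has no atoms and tends to a nondegenerate normal law as $\rho\to\infty$. So $|u_i-u_i'|\geq c/\sqrt\rho$ with probability at least $1/2$, uniformly in $\rho$. For large $M$, it follows that $|u-u'|\geq c\sqrt{n/\rho}$ with probability at least $3/4$.

By \eqref{near}, $|u|\leq C\sqrt n$ and $|u|-|u'|=o(1)\sqrt{n/\rho}$. On the intersection of the two events,
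\[
\sqrt s\geq\Big|\frac u{|u|}-\frac{u'}{|u'|}\Big|\geq\frac{|u-u'|-\big||u|-|u'|\big|}{|u|}\geq\frac c{\sqrt\rho}.
\]
Finally, adding a small multiple of $I$ to each $Q_i$ makes it positive definite, and changes $s$ and $\es$ arbitrarily little.
\end{proof}

\begin{remark}
For spread of order one, the threshold is $d^{\max\{1,p/2\}}$, as for segments \cite{BDGJN,FLM}. For $p>2$ it decreases with the spread, and reaches $d$ at $s=1/d$.
\end{remark}

\section{$p$-Sums That Are Ellipsoids}
Let $N_p(d)$ be the least number of summands, not all homothetic, whose $p$-sum is an ellipsoid in $\R^d$. In our notation, this is the least $n$ that allows $\es=0<s$. Our lower bounds permit degenerate summands, and our constructions use positive definite ones.

\subsection{High Dimensions}
A \emph{cubature of degree $t$} consists of unit vectors $u_i\in\R^d$ and weights $w_i>0$ such that $\sum_iw_if(u_i)$ is the spherical mean of $f$ for every polynomial $f$ of degree at most $t$. Segments need a cubature of degree $p$. We halve the degree by using the classical quadratic map
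\[
\mu(y):=(y_1^2-|y'|^2,\ 2y_1y'),\qquad y=(y_1,y')\in\R\times\R^{d-1},
\]
which satisfies $|\mu(y)|=|y|^2$.

\begin{lemma}\label{build}
Given a cubature of degree $t\geq2$ and $0<\eta<1$, define the positive definite forms
\[
q_i(y):=w_i^{1/r}\big(|y|^2+\eta\langle u_i,\mu(y)\rangle\big).
\]
For a fixed cubature, as $\eta\to0$,
\[
\es=O(\eta^{t+1}),\qquad s\geq r^2\eta^2/d-O(\eta^3).
\]
If $r$ is an integer and $r\leq t$, then $\es=0$.
\end{lemma}
\begin{proof}
On the unit sphere, $h^p=\sum_iw_i(1+\eta\langle u_i,\mu\rangle)^r$. The coefficients of $1,\eta,\ldots,\eta^t$ do not depend on the unit vector $\mu$. This proves both claims about $\es$. The coefficient of $\eta$ is zero, and $\mu(e_1)=-\mu(e_2)=e_1$. Hence
\[
\sqrt{\pi_i(e_1)}-\sqrt{\pi_i(e_2)}=r\eta\sqrt{w_i}\,\langle u_i,e_1\rangle+O(\eta^2).
\]
Squaring and summing gives the bound on $s$.
\end{proof}

\begin{theorem}\label{exact}
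Let $p\geq4$ be an even integer and $k:=\lfloor p/4\rfloor$. Then
\[
c\,d^{k}\leq N_p(d)\leq C\,d^{k+\lfloor k/2\rfloor}.
\]
For $p\in\{4,6,8,10\}$, the order of $N_p(d)$ is exactly $d^k$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{higher}. Since $r\leq2k+1$, Lemma \ref{build} bounds $N_p(d)$ by the size of any cubature of degree $2k+1$. Proposition \ref{cub} in the Appendix provides one with $O(d^{k+\lfloor k/2\rfloor})$ nodes, and with $O(d^k)$ nodes for $k\leq2$.
\end{proof}

\subsection{The Planar Case}
In the plane we find $N_p$ exactly by counting sign changes. Kalai, Moitra and Valiant \cite{KMV} counted the zeros of combinations of Gaussian densities using the heat equation. We use instead the classical nodal domain argument, in the hyperbolic plane. For complex $|z|<1$ and $|\xi|=1$, let
\[
P_z(\xi):=\frac{1-|z|^2}{|\xi-z|^2}=\frac{(1-|z|^2)\,\xi}{(\xi-z)(1-\bar z\xi)}.
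\]

\begin{lemma}\label{signs}
Let $m\geq1$ and $\ell\geq0$ be integers, and let $a_i>0$ and $0<|z_i|<1$ for $i\leq\ell$. Then
\[
f:=\sum_{i=1}^\ell a_iP_{z_i}^{m+1}-1
\]
has finitely many zeros and at most $2\ell$ sign changes on the unit circle.
\end{lemma}
\begin{proof}
As a rational function of $\xi$, $f$ equals $-1$ at $\xi=0$. So it has finitely many zeros.

The hyperbolic cosine of the distance in the Poincar\'e disc is
\[
t(w,z)=1+\frac{2|w-z|^2}{(1-|w|^2)(1-|z|^2)}.
\]
Let $g$ be the Legendre function of the second kind of degree $m$ \cite{Leb}. On $(1,\infty)$ it is positive and satisfies $((t^2-1)g')'=m(m+1)g$. It tends to infinity as $t\downarrow1$, and $t^{m+1}g(t)$ has a positive finite limit as $t\to\infty$. Define
\[
u(w):=\sum_{i=1}^\ell a_i\,g(t(w,z_i))-g(t(w,0)),
\]
with $u(z_i)=+\infty$ and $u(0)=-\infty$. Away from these points, $\Delta u=m(m+1)u$, where $\Delta$ is the hyperbolic Laplacian. As $w$ tends to a boundary point $\xi$, we have $t(w,0)/t(w,z)\to P_z(\xi)$. Therefore
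\begin{equation}\label{bdry}
u(w)\to0,\qquad u(w)/g(t(w,0))\to f(\xi).
\end{equation}

Every component of $\{u>0\}$ contains some $z_i$. Otherwise $u$ would attain a positive interior maximum there, at which $\Delta u>0$. So there are at most $\ell$ such components. In the same way, every component of $\{u<0\}$ contains $0$, so this set is connected.

Suppose $f$ has $2N>0$ sign changes. Choose $2N$ boundary points at which $f$ is alternately positive and negative. By \eqref{bdry}, $u$ has the sign of $f$ near each of them. Suppose two of the positive points bordered the same component of $\{u>0\}$. An arc in that component would join them. It would have to cross an arc in $\{u<0\}$ joining two negative points that separate them on the circle. This is impossible, so $N\leq\ell$.
\end{proof}

\begin{theorem}\label{plane}
If $p$ is an even integer, then $N_p(d)\geq p/2+1$ for all $d\geq2$, with equality for $d=2$. For every other finite $p\geq1$, $N_p(d)=\infty$.
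\end{theorem}
\begin{proof}
Suppose $\sum_iq_i(y)^r=|y|^p$ and some $q_i$ is not a multiple of $|y|^2$. Restrict to a plane on which this remains true. Move the terms for which $q_i$ is now a multiple of $|y|^2$ to the right side, and rescale. Write $y=(\cos\theta,\sin\theta)$ and $\xi=e^{2\ii\theta}$. Each remaining form is a positive multiple of $|\xi-z_i|^2$ with $0<|z_i|\leq1$. After merging equal $z_i$, we have
\begin{equation}\label{planar}
\sum_{i\in I}a_iP_{z_i}(\xi)^{-r}+\sum_{i\in J}a_i|\xi-z_i|^{2r}=1.
\end{equation}
Here $a_i>0$ and $1\leq|I|+|J|\leq n$. The $z_i$ lie inside the disc for $i\in I$, and on its boundary for $i\in J$.

Suppose $r$ is not an integer. A term with $i\in J$ is the only term that is not smooth at $z_i$, so $J$ is empty. Each remaining term is a multiple of $(1-z_i/\xi)^r(1-\bar z_i\xi)^r$. Continue \eqref{planar} analytically to a $z_i$ of largest modulus. Exactly one term is singular there, a contradiction.

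Now let $r=m$ be an integer. By the binomial series, for $l\geq0$ the coefficient of $\xi^l$ in the Fourier series of $P_z^b$ is
\[
\frac{(b)_l}{l!}\,\bar z^l(1-|z|^2)^b\,{}_2F_1(b+l,b;l+1;|z|^2),
\]
where $(b)_l$ is the rising factorial. By Euler's transformation \cite{Leb}, the product of the last two factors is unchanged when $b$ is replaced by $1-b$. For $0\leq l\leq m$, multiplication by
\[
\frac{(m+1)_l}{(-m)_l}=(-1)^l\,\frac{(m+l)!\,(m-l)!}{(m!)^2}
\]
therefore turns the $l$th coefficient of $P_z^{-m}$ into that of $P_z^{m+1}$. For $|z|=1$, it turns the coefficient $(-1)^l\binom{2m}{m+l}\bar z^l$ of $|\xi-z|^{2m}$ into $\binom{2m}{m}\bar z^l$.

Let $f:=\sum_{i\in I}a_iP_{z_i}^{m+1}-1$. Applying these multipliers to \eqref{planar}, we find that
\begin{equation}\label{annih}
\frac1{2\pi}\int_0^{2\pi}(Rf)(e^{\ii t})\,\dd t+\binom{2m}{m}\sum_{i\in J}a_iR(z_i)=0
\end{equation}
for every real trigonometric polynomial $R$ of degree at most $m$.

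By Lemma \ref{signs}, there is a nonzero trigonometric polynomial $R_0$ of degree at most $|I|$ with $R_0f\geq0$: place its zeros at the sign changes of $f$. For $R:=R_0\prod_{i\in J}|\xi-z_i|^2$, the left side of \eqref{annih} is positive. Since $R$ has degree at most $n$, we conclude that $n>m$.

For $d=2$, the regular $(m+1)$-gon is a cubature of degree $m$. Lemma \ref{build} then gives equality for $m\geq2$, and the case $m=1$ is immediate.
\end{proof}

\begin{remark}
For segments, the planar count $p/2+1$ is known \cite{Rez92,LV}. Thus general summands save nothing in the plane, although by Theorem \ref{exact} they save a power of $d$ in high dimension.
\end{remark}

\section{Application to Reachability Analysis}
Let $p=1$. Applying the two-summand formula of \cite{Halder} repeatedly, with arbitrary parameters, produces the outer ellipsoids with shape matrices
\[
Q(\alpha)=\sum_{i=1}^nQ_i/\alpha_i,\qquad\alpha_i>0,\quad\sum_i\alpha_i=1.
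\]
Let $\ep$ be the infimum of their errors. We compare $\ep$ with $\es$ by combining Theorem \ref{main} with randomized rounding, the method behind Nesterov's theorem.

\begin{theorem}\label{mink}
Let $p=1$. If $n<d/2$, then $\es\leq\ep\leq C\es$ for an absolute constant $C$. For every $d\geq2$, the ratio $\ep/\es$ is unbounded over sums of $d+1$ nondegenerate ellipsoids.
\end{theorem}
\begin{proof}
Assume $n<d/2$ and \eqref{normal}. By the minimax theorem,
\begin{equation}\label{minimax}
\inf_\alpha\sqrt{\lambda_{\max}(Q(\alpha))}=\max_{X\succeq0,\ \mathrm{tr}X=1}\ \sum_i\sqrt{\mathrm{tr}(Q_iX)}.
\end{equation}
Let an optimal $X$ have eigenvalues $x_l$ and orthonormal eigenvectors $v_l$. With independent uniform signs, put $y:=\sum_l\pm\sqrt{x_l}\,v_l$, and let $y'$ be an independent copy. Then $|y|=1$ and $\E q_i(y)=\mathrm{tr}(Q_iX)$. For $q:=q_i(y)$ and $q':=q_i(y')$, we claim that
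\begin{equation}\label{round}
\sqrt{\E q}-\E\sqrt q\leq C\,\E\big(q^{1/4}-q'^{1/4}\big)^2.
\end{equation}

By homogeneity assume $\E q=1$, and let $\tau^2$ be the variance of $q$. The left side of \eqref{round} equals $\frac12\E(\sqrt q-1)^2\leq\tau^2/2$. As a quadratic form in the signs, $q$ is positive semidefinite with trace one, so $\tau^2\leq2$. Bonami's inequality for polynomials of degree two in independent signs \cite{OD} gives $\|q-1\|_{L^4}\leq3\tau$. Also,
\[
|q-q'|\leq4|q^{1/4}-q'^{1/4}|\,(1+q+q').
\]
Multiplying by $|q-q'|$ and using H\"older's inequality, we get
\begin{align*}
2\tau^2&\leq4\|q^{1/4}-q'^{1/4}\|_{L^2}\|q-q'\|_{L^4}\|1+q+q'\|_{L^4}\\
&\leq C\tau\|q^{1/4}-q'^{1/4}\|_{L^2}.
\end{align*}
This proves \eqref{round}.

Put $\delta:=\min\{1,\es\}$. Since $q_i^{1/4}=\sqrt{h\pi_i}$, \eqref{normal} and Theorem \ref{main} give
\[
\sum_i\big(q_i(y)^{1/4}-q_i(y')^{1/4}\big)^2\leq2s+2\delta\leq C\delta.
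\]
Summing \eqref{round} bounds \eqref{minimax} by $\E h(y)+C\delta\leq1+C\delta$. Therefore $1+\ep\leq(1+\es)(1+C\delta)$, which gives $\ep\leq C\es$.

For the last assertion, note that for all $\alpha$ and $y\neq0$,
\[
\frac{y^\top Q(\alpha)y}{h(y)^2}-1=\sum_i\frac{(\pi_i(y)-\alpha_i)^2}{\alpha_i}\geq\big|\sqrt{\pi(y)}-\sqrt\alpha\big|^2.
\]
Hence $(1+\ep)^2\geq1+s/4$. The $d+1$ vertices of a regular simplex form a cubature of degree two. In Lemma \ref{build} they give $\es=O(\eta^3)$, while $\ep\geq c\eta^2/d$ for small $\eta$.
\end{proof}

\begin{remark}
For a linear system with ellipsoidal initial and control sets, the reach set at time $t$ is a translate of a Minkowski sum of $t+1$ centered ellipsoids. When it has nonempty interior, the first part of Theorem \ref{mink} applies as long as $t+1<d/2$. This includes the dimensions $d=270$, $t\leq100$ of the space station example in \cite{Halder}. The theorem concerns the best parameters $\alpha$, which need not be those chosen by pairwise trace or volume minimization.
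\end{remark}

\section{Conclusions}
For finite $p\neq2$, the spread of the summands forces a proportional error on every outer ellipsoid until their number reaches the order $n_p(d,s)$. Zero error with positive spread needs an even $p$, at least $p/2+1$ summands, and at least order $d^{\lfloor p/4\rfloor}$ summands.

Three gaps remain. For even $p\geq12$, our upper and lower exponents for $N_p(d)$ differ; cubatures of degree $2k+1$ with $O(d^k)$ nodes would close this gap. We have not determined the growth of $N_p(d)$ in $p$ for fixed $d\geq3$. Finally, Theorem \ref{mink} leaves open the range $d/2\leq n\leq d$.

\appendix
We construct the cubatures used in Theorem \ref{exact}. Thinning a product measure by an error-correcting code is the method of Kuperberg \cite{Kup}, who obtained $O(d^{2k-1})$ nodes in degree $2k+1$, and $O(d^2)$ in degree five. We use the fact that $L$ uniform signs that are $j$-wise independent exist on a sample space of size $O_j(L^{\lfloor j/2\rfloor})$ \cite{ABI}.

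\begin{proposition}\label{cub}
For fixed $k\geq1$, there is a cubature of degree $2k+1$ in $\R^d$ with $O(d^{k+\lfloor k/2\rfloor})$ nodes. For $k\leq2$, $O(d^k)$ nodes suffice.
\end{proposition}
\begin{proof}
It suffices to find nonzero vectors $x_i$ with $\sum_i\langle x_i,y\rangle^{2k}=|y|^{2k}$. The nodes $\pm x_i/|x_i|$, with weights proportional to $|x_i|^{2k}$, then integrate all forms of degree $2k$ and all odd polynomials correctly. They integrate forms of lower even degree correctly because the nodes are unit vectors.

For $k=1$, use a coordinate basis. For $k=2$, use $4$-wise independent signs $\chi_l$ in the identity
\[
\E\Big(\sum_l\chi_ly_l\Big)^4+2\sum_ly_l^4=3|y|^4.
\]
For larger $k$, we first construct a scalar random variable of a special form with Gaussian moments up to order $2k$.

For a bounded symmetric variable $Z$, write
\[
K_Z(x):=\log\E e^{\sqrt x Z}=\sum_{j\geq1}c_j(Z)x^j.
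\]
A \emph{sign sum} is a nonzero finite sum $Z=\sum_la_l\chi_l$ with independent uniform signs. It has $c_j(Z)=\gamma_j\sum_la_l^{2j}$, where the Taylor coefficient $\gamma_j$ of $\log\cosh\sqrt x$ is nonzero with sign $(-1)^{j-1}$. The vectors $(c_1,\ldots,c_k)$ of sign sums form an additive semigroup. It has nonempty interior, by a Vandermonde Jacobian. So every vector in $\R^k$ is a difference of two of its elements.

A \emph{mixture} equals one of two sign sums $Z_+,Z_-$, selected by a further independent uniform sign. Its series is
\[
\tfrac12(K_{Z_+}+K_{Z_-})+\log\cosh\tfrac12(K_{Z_+}-K_{Z_-}).
\]
Fix $2\leq j\leq k$. Choose $Z_\pm$ so that $\frac12(K_{Z_+}-K_{Z_-})$ agrees up to order $k$ with $x^{j/2}$ if $j$ is even, and with $x^{(j-1)/2}-x^{(j+1)/2}$ if $j$ is odd. Replace each of $Z_\pm$ by a sum of $N$ independent copies. The mixture then has $c_j=N^2/2+O(N)$ or $c_j=-N^2+O(N)$, respectively. Sign sums are themselves mixtures in law, so $c_j$ takes both signs on mixtures.

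Let $S\subseteq\R^{k-1}$ be the semigroup of vectors $(c_2,\ldots,c_k)$ of nonempty finite sums of independent mixtures. No nonzero linear functional is nonnegative on $S$. Indeed, scaling the variable by a large factor makes the highest $c_j$ in the functional dominate, and this $c_j$ takes both signs. Hence $S$ positively spans $\R^{k-1}$.

Choose a ball $B(v,\delta)\subseteq S$, and write $-v=\sum_i\beta_iv_i$ with $\beta_i\geq0$ and $v_i\in S$. For large $N$,
\[
-\sum_i\lceil N\beta_i\rceil v_i\in B(Nv,N\delta)\subseteq S,
\]
and so $0\in S$. Thus some sum $X$ of independent mixtures has the moments of a nondegenerate centered Gaussian up to order $2k$. It has the form $X=\sum_l\sqrt{V_l}\,\chi_l$, where each $V_l\geq0$ is an affine function of one selecting sign. The number of signs depends only on $k$.

Let $Y$ have $d$ independent copies of $X$ as coordinates. Then $\E\langle Y,y\rangle^{2k}$ is a positive multiple of $|y|^{2k}$. Given the selecting signs, the average over the $\chi_l$ requires only $2k$-wise independence. Only even powers of each $\chi_l$ survive this average. The result is therefore a polynomial of degree at most $k$ in the selecting signs, whose average requires only $k$-wise independence. The product of the two sample spaces has $O(d^{k+\lfloor k/2\rfloor})$ points.
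\end{proof}

\end{document}
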